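\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Concentration in a One-Dimensional\\ Model of Strongly Coupled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the interactions in a large network are too strong for the usual mean-field scaling, its activity is expected to settle on balanced states, where the net input of each agent vanishes. Qui\~ninao and Touboul made this precise for a one-dimensional McKean--Vlasov equation with separable coupling $\alpha(x)\beta(y)$, assuming confining coefficients, a positive $\beta$, and weighted $L^2$ and Gaussian bounds on the initial data. Their theorem states that, as the coupling diverges, the Hopf--Cole transform of the density converges along subsequences, at positive times, to a viscosity solution of a Hamilton--Jacobi equation, and that the mass concentrates on the zeros of the limit. We give a shorter proof under the same hypotheses. Two explicit test functions and the classical Harnack inequality replace the barrier constructions, the Bernstein gradient estimate and the viscosity stability argument. The proof also gives a representation formula for the limit, and it obtains the compactness of the interaction term without the additional sign conditions used in the original argument.
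\end{abstract}

\section{Introduction}

Mean-field descriptions of large populations of noisy agents, whether molecules, animals or neurons, usually assume that each connection is weak enough for the total input of an agent to stay bounded as the population grows. Van Vreeswijk and Sompolinsky~\cite{vVS} argued that a neural network can do without this assumption, because its activity may move quickly to a state in which large excitatory and inhibitory currents cancel. The synaptic strengths later measured by Barral and Reyes~\cite{BR} in cultured networks fall in this regime.

One way to study the question mathematically is to take the mean-field limit first and then let the coupling diverge. For electrically coupled FitzHugh--Nagumo neurons this was done in~\cite{QT20}, with the Hopf--Cole method used for models of adaptive evolution~\cite{BMP}, and quantitative results followed in~\cite{BF,Bl,BB}. MacLaurin and Vilanova~\cite{MV} instead derive limit equations directly from balanced particle systems. In~\cite{QT}, Qui\~ninao and Touboul formulated a general conjecture on convergence to balance, and supported it with a convergence theorem for a one-dimensional model with separable coupling~\cite[Theorem 5.2]{QT}. That theorem is our subject. We know of no proof of it other than theirs.

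The argument of~\cite{QT} works on the nonlinear equation satisfied by the Hopf--Cole transform. It combines a bounded variation estimate for the interaction term, a global supersolution, a Bernstein estimate in space, barriers for the regularity in time, and the stability of viscosity solutions. The first of these steps~\cite[Lemma A.2]{QT} assumes, among other things, that $\beta'\alpha$ is bounded below by a positive constant. This is not a hypothesis of the theorem, and it is incompatible with those hypotheses, which force $\alpha$ to vanish somewhere.

Here we stay with the Fokker--Planck equation, which is linear once the interaction term is frozen. One test function bounds the density from below and another bounds it from above. The two bounds agree on the exponential scale, and this gives both the compactness of the transforms and a formula for their limits. The interaction term is treated by comparing one-dimensional diffusions. No result of~\cite{QT} is used.

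The ingredients have well-known origins. The moment bound follows the idea of~\cite[Lemma A.1]{QT}. Exponential test functions are a standard tool in large deviations~\cite{FK}, and the action and quasi-potential that appear below are those of Freidlin and Wentzell~\cite{FW}. Our formula for the limit is of weak KAM type. Such formulas were obtained for invariant measures of linear diffusions in~\cite{FG,GL,GH}, and Gao and Han~\cite{GH} also use local regularity to pass from measures to densities. The representation of a distribution function by a diffusion with reversed drift is Siegmund's duality~\cite{Si}.

Section~\ref{sec:frame} introduces the model and Section~\ref{sec:view} explains the idea. Section~\ref{sec:results} states the theorem and outlines its proof, and Section~\ref{sec:disc} draws two consequences. The complete proof is in Appendices~\ref{app:A}--\ref{app:C}.

\section{Mathematical framework}\label{sec:frame}

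Let $\sigma>0$ be the noise level and $\eps^{-1}$ the coupling strength, with $0<\eps<1$. The density of the state of an agent solves
\begin{equation}\label{eq:pde}
\partial_t\mu_\eps=-\partial_x(b_\eps\mu_\eps)+\frac{\sigma^2}{2}\partial^2_{xx}\mu_\eps,\qquad \mu_\eps(0,\cdot)=\mu_{0,\eps},
\end{equation}
where the drift and the interaction term are
\[
b_\eps(t,x)=f(x)-\frac{I_\eps(t)}{\eps}\,\alpha(x),\qquad I_\eps(t)=\int\beta(y)\mu_\eps(t,y)\,dy .
\]
The hypotheses are those of~\cite[Section 5]{QT}, where $\beta$ is moreover taken to be smooth.
\begin{itemize}
\item[(H1)] \emph{Coefficients.} The functions $f$ and $\alpha$ are $C^1$, $f'(x)\le C_0(1-x^2)$ for some $C_0>0$, and $\alpha'$ has finite positive limits at $\pm\infty$. The function $\beta$ is continuous, strictly positive and bounded above by a polynomial.
\item[(H2)] \emph{Initial conditions.} The $\mu_{0,\eps}$ are probability densities and, for constants $K_0,A>0$ and $B$ independent of $\eps$,
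\[
\int\mu_{0,\eps}(x)^2e^{1+x^2}dx\le K_0^2,\qquad \eps\log\mu_{0,\eps}(x)\le -Ax^2+B.
\]
\end{itemize}
By a \emph{solution} we mean a weakly continuous curve of probability densities for which $I_\eps$ is continuous and~\eqref{eq:pde} holds in the sense of distributions. This includes the solutions considered in~\cite{QT}, which are continuous in time with values in a Gaussian-weighted $L^2$ space. We neither use nor reprove that additional regularity. Existence and uniqueness in our sense are checked in Remark~\ref{rem:exist}.

The Hopf--Cole transform is $\phi_\eps=\eps\log\mu_\eps$. We write $\alpha_\pm=\max(\pm\alpha,0)$, and
\[
Z=\{\alpha=0\},\qquad \Lambda(x)=\int_0^x\alpha,\qquad
d(y,x)=\frac{2}{\sigma^2}\times\begin{cases}\int_y^x\alpha_+&\text{if }y\le x,\\[3pt] \int_x^y\alpha_-&\text{if }y\ge x.\end{cases}
\]
The set $Z$ consists of the states that receive no input. It is compact and nonempty, but it may be infinite or contain intervals. The number $d(y,x)$ measures the total climb in the potential $\Lambda$ on the way from $y$ to $x$.

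A linear change of time replaces $(f,\alpha,\sigma^2)$ by $(2f/\sigma^2,2\alpha/\sigma^2,2)$ and affects neither the hypotheses nor the conclusions. \emph{In all computations we take $\sigma^2=2$.}

\section{A dual viewpoint on the problem}\label{sec:view}

For a test function $g(t,y)$, define a number $\Phi_t[g]$ and a probability measure $\nu_t$ by
\[
\Phi_t[g]=\eps\log\int e^{g(t,y)/\eps}\mu_\eps(t,y)\,dy,\qquad
\nu_t(dy)=e^{(g(t,y)-\Phi_t[g])/\eps}\mu_\eps(t,y)\,dy.
\]
Formally,~\eqref{eq:pde} gives
\begin{equation}\label{eq:Q}
\frac{d}{dt}\Phi_t[g]=\int Qg\,d\nu_t,\qquad
Qg:=\partial_tg+\frac1\eps(\partial_yg)^2+b_\eps\,\partial_yg+\partial^2_{yy}g .
\end{equation}
All derivatives now fall on a function of our choice. The choice is guided by the following picture. An agent cannot stay away from $Z$ for long, since the drift there is of order $\eps^{-1}$. An agent found at $x$ has therefore recently been close to some $z\in Z$. It can wait near $z$ at almost no exponential cost, so the cost of being at $x$ hardly depends on the time of arrival. This is why $\phi_\eps$ varies slowly in time.

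\section{Theoretical results}\label{sec:results}

\begin{theorem}\label{th:main}
Assume \textup{(H1)} and \textup{(H2)}, and let $\mu_\eps$ solve~\eqref{eq:pde}. Then $\phi_\eps$ is well defined and continuous on $(0,\infty)\times\R$, and the following holds.
\begin{enumerate}
\item[(i)] The families $(I_\eps)_{0<\eps<1}$ and $(\phi_\eps)_{0<\eps<1}$ are relatively compact for locally uniform convergence on $(0,\infty)$ and on $(0,\infty)\times\R$, respectively.
\item[(ii)] Let $\eps_n\to0$ and $I_{\eps_n}\to I$. Along a subsequence, $\phi_{\eps_n}$ converges to a continuous function $\phi$, which is a viscosity solution of
\begin{equation}\label{eq:HJ}
-\alpha(x)I(t)\,\partial_x\phi-\frac{\sigma^2}{2}|\partial_x\phi|^2=0\qquad\text{in }(0,\infty)\times\R
\end{equation}
and satisfies
\begin{equation}\label{eq:formula}
\phi(t,x)=\max_{z\in Z}\big[\phi(t,z)-I(t)\,d(z,x)\big].
\end{equation}
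\item[(iii)] Along any such subsequence and for every $t>0$, we have $\max\phi(t,\cdot)=0$, and $\int_F\mu_{\eps_n}(t,x)\,dx\to0$ for every closed set $F$ disjoint from $\{\phi(t,\cdot)=0\}$.
\end{enumerate}
\end{theorem}

This contains~\cite[Theorem 5.2]{QT}. Indeed, by (i), almost everywhere convergence of $I_{\eps_n}$ implies locally uniform convergence to a continuous version of $I$, which is the version meant in (ii). The proof goes as follows.
\begin{itemize}
\item In Appendix~\ref{app:A} we bound $I_\eps$ from above and below, and show that it develops no jumps or fast oscillations at positive times.
\item In Appendix~\ref{app:B} we apply~\eqref{eq:Q} to a moving parabola and to a small perturbation of $-I\,d(\cdot,x)$. This determines $\phi_\eps$ near any given point, up to $o(1)$.
\item In Appendix~\ref{app:C} we read the three assertions from that estimate.
\end{itemize}

\section{Discussion and conclusion}\label{sec:disc}

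Suppose that $\alpha$ has a single zero $z$, as it does for a chemical synapse with reversal potential $z$. Then~\eqref{eq:formula} and (iii) identify the limits, so the whole family converges. For $t>0$,
\[
\mu_\eps(t)\rightharpoonup\delta_z,\qquad I_\eps(t)\to\beta(z),\qquad \phi_\eps(t,x)\to-\frac{2\beta(z)}{\sigma^2}\int_z^x\alpha .
\]

For any $\alpha$ allowed by (H1), the limiting measures are balanced. Indeed, $\Lambda''+b_\eps\Lambda'\le C-c\,\alpha^2/\eps$ by~\eqref{eq:conf} and Lemma~\ref{lem:mom}, so $\int_0^T\!\int\alpha^2\mu_\eps=O(\eps)$. Proposition~\ref{prop:I} then gives $\int\alpha^2\mu_\eps(t)\to0$ for every $t>0$, and every weak limit of $\mu_\eps(t)$ is carried by $Z$.

When $\alpha$ has several zeros, we do not determine the values of $\phi$ on $Z$. Nor do we address the general conjecture of~\cite{QT}, in which the network size and the coupling diverge together. Identity~\eqref{eq:Q} has an analogue in every dimension, but our treatment of $I_\eps$ depends on the order of the real line.

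\appendix

\section{A priori bounds and the interaction term}\label{app:A}

Below, $C$ and $c$ denote positive constants independent of $\eps$. By (H1),
\begin{equation}\label{eq:conf}
xf\le C-x^2,\quad x\alpha\ge cx^2-C,\quad f\alpha\le C,\quad |\alpha'|\le C,\quad -C\le\Lambda\le C(1+x^2).
\end{equation}
Besides standard stochastic calculus, we use two classical facts about the linear equation $\partial_tu=\partial^2_{xx}u-\partial_x(bu)$ with a locally bounded drift $b$.
\begin{itemize}
\item \emph{Representation} \cite[Corollary 1.2]{BRS}. Suppose that $xb(t,x)$ is bounded above on $[0,T]\times\R$ and that the initial law has a second moment. Then a weakly continuous probability solution is the family of laws of a process $X$ solving $dX_t=b(t,X_t)\,dt+\sqrt2\,dW_t$. This applies to $\mu_\eps$.
\item \emph{Local regularity} \cite[Chapter 6]{BKRS}, \cite{AS}, \cite[Chapter III, \S10]{LSU}. For $t>0$, a probability solution is a continuous weak solution in the local energy class. If $|b|\le L$ on $(-1,2)\times(-2,2)$, nonnegative weak solutions on this set satisfy Harnack's inequality
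\begin{equation}\label{eq:harnack}
u(0,0)\le C(L)\,u(s,y),\qquad \tfrac12\le s\le1,\quad |y|\le1 .
\end{equation}
Bounded weak solutions of this equation, or of $\partial_tu=\partial_{xx}^2u-b\,\partial_xu$, satisfy local H\"older estimates in terms of the bounds on $u$ and $b$. Given a H\"older bound on the initial datum, these estimates hold up to $t=0$.
\end{itemize}
Since $\mu_\eps(t)$ has mass one, rescaling and iterating~\eqref{eq:harnack} shows that $\mu_\eps>0$ for $t>0$. Thus $\phi_\eps$ is well defined and continuous.

\begin{lemma}\label{lem:mom}
Each moment of $\mu_\eps(t)$ is bounded uniformly in $\eps$ and $t\ge0$. There are constants $I_\pm$ such that $0<I_-\le I_\eps(t)\le I_+$.
\end{lemma}

\begin{proof}
Let $V(x)=x^{2k}$ and $\kappa(t)=1+cI_\eps(t)/\eps$. From~\eqref{eq:conf} and $I_\eps\ge0$ we get $V''+b_\eps V'\le\kappa\,(C_k-V)$. Hence $e^{\int_0^t\kappa}(V(X_t)-C_k)$ is a supermartingale, and $\Ee V(X_t)\le\max(C_k,\Ee V(X_0))$. The initial moments are bounded by (H2) and the Cauchy--Schwarz inequality. This bounds the moments, and therefore $I_\eps$. It also shows that a fixed interval $[-R,R]$ always carries half of the mass, so $I_\eps\ge\frac12\min_{[-R,R]}\beta$.
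\end{proof}

\begin{remark}\label{rem:exist}
Although Theorem~\ref{th:main} does not depend on it, the solution exists and is unique. For a continuous $J\ge0$, let $X^J$ be the diffusion with $J$ in place of $I_\eps$, and put $\mathcal TJ(t)=\Ee\beta(X^J_t)$. The moment bounds above hold uniformly in $J$. By Girsanov's theorem, the relative entropy of the laws of $X^{J_1}_t$ and $X^{J_2}_t$ is at most $C\eps^{-2}\int_0^t|J_1-J_2|^2$. It dominates their squared Hellinger distance, so the Cauchy--Schwarz inequality gives a bound of the same form for $|\mathcal TJ_1(t)-\mathcal TJ_2(t)|^2$. Picard iteration yields a unique fixed point of $\mathcal T$.
\end{remark}

We call functions $v_\eps$ on $[t_0,T]$ \emph{asymptotically equicontinuous} if $v_\eps(t_\eps)-v_\eps(t'_\eps)\to0$ whenever $\eps\to0$ and $t_\eps-t'_\eps\to0$.

\begin{proposition}\label{prop:I}
Let $0<t_0<T$, and let $u$ be continuous with polynomial growth. The functions $t\mapsto\int u\,\mu_\eps(t)$, and in particular the $I_\eps$, are asymptotically equicontinuous on $[t_0,T]$.
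\end{proposition}

\begin{proof}
The complement of $\partial Z$ is dense. By Lemma~\ref{lem:mom}, we can approximate $u$ in $L^1(\mu_\eps(t))$, uniformly in $\eps$ and $t$, by step functions with jumps outside $\partial Z$. It is therefore enough to treat $M_\eps(t,x)=\int_{-\infty}^x\mu_\eps(t,y)\,dy$ for a fixed $x\notin\partial Z$. The function $M_\eps$ is continuous, takes values in $[0,1]$, and satisfies
\begin{equation}\label{eq:M}
\partial_tM_\eps=\partial^2_{xx}M_\eps-b_\eps\,\partial_xM_\eps,\qquad |M_\eps(0,x)-M_\eps(0,y)|\le K_0|x-y|^{1/2}.
\end{equation}
Near an interior point of $Z$ we have $b_\eps=f$. At such a point, the H\"older estimate makes $M_\eps$ equicontinuous in time on all of $[0,T]$.

By symmetry, it remains to consider $\alpha(x)<0$. Fix $x'>x$ with $\alpha<0$ on $[x,x']$. For $t\in[t_0,T]$, consider the diffusion with reversed drift
\[
dY_r=-b_\eps(t-r,Y_r)\,dr+\sqrt2\,dW_r,\qquad Y_0=x,\quad 0\le r\le t,
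\]
stopped if it reaches $x'$. We use the same $W$ for all $\eps$ and $t$. For $y<x$, let $\tau_y$ be the minimum of $t$ and the hitting time of $y$; we only follow $Y$ up to such a time. All limits below are uniform in $t\in[t_0,T]$.

\smallskip\noindent\textbf{First step: $Y$ does not move against a strong drift.}
Fix a compact interval of length $\ell>0$ on which $\alpha\ne0$. For small $\eps$, if $Y$ crosses it in the direction opposite to the sign of $\alpha$, then
\[
\sqrt2\,|W_{r'}-W_r|\ge\ell+c\,(r'-r)/\eps\qquad\text{for some }0\le r<r'\le T.
\]
Since $W$ is continuous, the probability of this event tends to $0$. In particular, $Y$ reaches $x'$ with vanishing probability. By~\eqref{eq:M}, $M_\eps(t-r,Y_r)$ is a martingale up to $\tau_y$. (It\^o's formula applies~\cite[\S2.10]{Kr}, because $b_\eps\mu_\eps$ is locally bounded for $t>0$, so that $M_\eps\in W^{1,2}_{p,\mathrm{loc}}$ for all finite $p$.) Consequently
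\begin{equation}\label{eq:dual}
M_\eps(t,x)=\Ee\,M_\eps(t-\tau_y,Y_{\tau_y})+o(1).
\end{equation}

\noindent\textbf{Second step: the hitting times forget $I_\eps$.}
Suppose that $\alpha\le0$ on $[y,x']$. Let $B_\lambda=-f+\lambda\alpha$ on this interval, extended continuously by constants. Let $\tau_y^\lambda$ be the hitting time of $y$ by the solution of $dY^\lambda=B_\lambda(Y^\lambda)\,dr+\sqrt2\,dW$ started at $x$. By pathwise comparison, $\tau^\lambda_y$ decreases to a limit $\tau^\infty_y$ as $\lambda\uparrow\infty$. For the same reason, $\tau_y^{I_+/\eps}\wedge t\le\tau_y\le\tau_y^{I_-/\eps}\wedge t$ unless $Y$ reaches $x'$. Hence
\begin{equation}\label{eq:tau}
\tau_y-\tau_y^\infty\wedge t\to0\quad\text{in probability},
\end{equation}
and $\tau_y^\infty$ depends on neither $\eps$ nor $t$. If $\Lambda$ is strictly decreasing on $[y,x']$, then $\tau_y^\infty=0$. Indeed, for large $\lambda$, the usual formula for a mean hitting time and dominated convergence give
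\[
\Ee\,\tau^\lambda_y=\int_y^x\!\int_v^\infty\exp\Big(\int_v^wB_\lambda\Big)\,dw\,dv\longrightarrow0 .
\]

\noindent\textbf{Third step: choice of $y$.}
Let $a<x$ be the infimum of the $y$ such that $\Lambda$ is strictly decreasing on $[y,x']$. If $a=-\infty$, then~\eqref{eq:dual} and Lemma~\ref{lem:mom} give $M_\eps(t,x)\le C/y^2+o(1)$ for all large negative $y$, so $M_\eps(t,x)\to0$.

Otherwise, fix $0<\delta<x-a$ and let $y\in(a-\delta,a)$. With probability tending to one, $Y$ reaches $a+\delta/2$ before time $t_0$, by the second step, and does not return to $a+\delta$, by the first. On this event $|Y_{\tau_y}-y|\le2\delta$, and $Y_{\tau_y}=y$ unless $\tau_y=t$. So~\eqref{eq:M} and~\eqref{eq:dual} give
\[
\big|M_\eps(t,x)-\Ee\,M_\eps(t-\tau_y,y)\big|\le K_0\sqrt{2\delta}+o(1).
\]
If we can choose $y$ with $\alpha(y)>0$, the first step shows that the expectation is $M_\eps(0,y)+o(1)$. If we cannot, then $\alpha\le0$ on $[a-\delta,x']$, and the definition of $a$ lets us choose $y$ in the interior of $Z$. Then $M_\eps(\cdot,y)$ is equicontinuous on $[0,T]$, and by~\eqref{eq:tau} the expectation is $\Ee\,M_\eps((t-\tau^\infty_y)_+,y)+o(1)$. In both cases it is asymptotically equicontinuous in $t$. Since $\delta$ is arbitrary, so is $M_\eps(\cdot,x)$.
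\end{proof}

\section{Analysis of the Hopf--Cole transform}\label{app:B}

In this appendix, $\eps\to0$ along a sequence for which $I_\eps\to I$ locally uniformly on $(0,\infty)$. We fix $t_*>0$ and $x_*\in\R$, and put $I_*=I(t_*)$. \emph{All other times, points and radii may depend on $\eps$.}

We need two one-sided forms of~\eqref{eq:Q} on a time interval $[s,t]$.
\begin{itemize}
\item[(a)] If $g\le0$ and $Qg\ge-k$, where $k$ is a bounded function of time, then
\[\textstyle \Phi_t[g]\ge\Phi_s[g]-\int_s^tk .\]
\item[(b)] If $\Phi_s[g]<\infty$ and $Qg\le C-k$, where $k\ge0$ is a function of space, then
\[\textstyle \Phi_t[g]\le\Phi_s[g]+C(t-s)-\int_s^t\!\int k\,d\nu_u\,du .\]
\end{itemize}
Both follow from It\^o's formula, since $e^{g(t,X_t)/\eps}$ has drift $\eps^{-1}e^{g/\eps}Qg$. In (a), the process $\exp\big((g(t,X_t)+\int_s^tk)/\eps\big)$ is a bounded local submartingale. In (b), stopping and Fatou's lemma show that $G(t)=e^{(\Phi_t[g]-Ct)/\eps}$ is nonincreasing, with $\eps G'\le-G\int k\,d\nu_t$ almost everywhere. By the It\^o--Tanaka formula, (b) also applies to a semiconcave $g(y)$, as a concave kink contributes a term of the favorable sign.

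Harnack's inequality lets us pass between point values and the local masses
\[
m_\eps(t,x,r)=\eps\log\int_{x-r}^{x+r}\mu_\eps(t,y)\,dy\ \le\ 0 .
\]

\begin{lemma}\label{lem:H}
If $t\to t_*$, $x$ is bounded and $\eps\le r\to0$, then
\[
\phi_\eps(t-\eps r,x)-o(1)\le m_\eps(t,x,r)\le\phi_\eps(t+\eps r,x)+o(1).
\]
\end{lemma}

\begin{proof}
In the variables $(t/\eps^2,x/\eps)$ the drift becomes $\eps b_\eps$, which is uniformly bounded in the region considered. Applying~\eqref{eq:harnack} in $\lceil r/\eps\rceil$ equal steps gives
\[
e^{-Cr/\eps}\mu_\eps(t-\eps r,x)\le\mu_\eps(t,y)\le e^{Cr/\eps}\mu_\eps(t+\eps r,x),\qquad |y-x|\le r.
\]
Integrate in $y$ and use $\eps\log(2r)\to0$.
\end{proof}

The first test function follows an agent that waits at a zero of $\alpha$ and then travels to $x$.

\begin{lemma}\label{lem:low}
Let $s,t\to t_*$ with $t-s\ge\eps^{1/4}$. Let $z\in Z$, let $x$ be bounded, and let $0<\rho\to0$. If $m_\eps(s,z,\rho)$ is bounded, then
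\[
\phi_\eps(t,x)\ge m_\eps(s,z,\rho)-I_*\,d(z,x)-o(1).
\]
\end{lemma}

\begin{proof}
Choose $K\to\infty$ with $K(\rho^2+t-s)\to0$, and put $r=K^{-1/4}$ and $t'=t-\eps r$. Note that $r\ge\eps$ for small $\eps$. Choose $\eta\to0$ such that $\eta\ge\sqrt\eps$, and such that $|\eps b_\eps+I_*\alpha|\le\eta$ between $z$ and $x$ during $[s,t]$. Let $\gamma:[s,t']\to\R$ be the path that rests at $z$, then moves to $x$ with speed $(I_*|\alpha(\gamma)|+\eta)/\eps$, and arrives at time $t'$. The trip takes time $O(\sqrt\eps)$, so it fits in $[s,t']$.

Take $g=-K(y-\gamma)^2$ and write $q=\partial_yg$. By (H1) and Lemma~\ref{lem:mom}, $\eps\,\partial_yb_\eps\le C$ on all of $\R$, so $q\,(b_\eps(y)-b_\eps(\gamma))\ge-Cq^2/(K\eps)$. Therefore
\[
Qg\ \ge\ \frac{1-C/K}{\eps}\,q^2-\big(\dot\gamma-b_\eps(\gamma)\big)\,q-2K\ \ge\ -\frac{\eps\,(\dot\gamma-b_\eps(\gamma))^2}{4(1-C/K)}-2K .
\]
While $\gamma$ rests, $\dot\gamma-b_\eps(\gamma)=-f(z)$ is bounded. While it moves,
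\[
\eps\,|\dot\gamma-b_\eps(\gamma)|\le2\big(I_*\alpha_\pm(\gamma)+\eta\big)\le2\eps|\dot\gamma|,
\]
where $\pm$ is the sign of $x-z$. During the trip we thus have $\frac\eps4(\dot\gamma-b_\eps(\gamma))^2\le(I_*\alpha_\pm(\gamma)+\eta)|\dot\gamma|$, and the integral of the right side is $I_*d(z,x)+\eta|x-z|$. Since $\Phi_s[g]\ge m_\eps(s,z,\rho)-K\rho^2$, inequality (a) gives
\[
\Phi_{t'}[g]\ge m_\eps(s,z,\rho)-I_*\,d(z,x)-o(1).
\]
On the other hand, $g(t',y)\le-\sqrt K$ for $|y-x|\ge r$, so
\[
\Phi_{t'}[g]\le\max\big(m_\eps(t',x,r),-\sqrt K\big)+\eps\log2 .
\]
As $\Phi_{t'}[g]$ is bounded below, the maximum is eventually its first entry. By Lemma~\ref{lem:H}, this entry is at most $\phi_\eps(t,x)+o(1)$.
\end{proof}

The second test function shows that this lower bound is attained.

\begin{proposition}\label{prop:key}
Let $\eps^{1/4}\le h\to0$. There are $s\to t_*$, $z\in Z$ and $\eps\le\rho\to0$, with $m_\eps(s,z,\rho)$ bounded, such that
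\begin{equation}\label{eq:key}
\phi_\eps(t,x)=m_\eps(s,z,\rho)-I_*\,d(z,x_*)+o(1)
\end{equation}
whenever $|t-t_*|\le h$ and $x\to x_*$.
\end{proposition}

\begin{proof}
Suppose that $g=g(y)$ satisfies $g''\le C$ and $g'=\theta\alpha$, where $0\le\theta(y)\le I_+$. Since $f\alpha\le C$,
\begin{equation}\label{eq:Qup}
Qg\le C-\eps^{-1}\,\theta\,(I_\eps-\theta)\,\alpha^2 .
\end{equation}
Fix a constant $\theta_0\in(0,I_-]$ so small that $\theta_0\Lambda(y)\le Ay^2/2+C$. Then $\Phi_0[\theta_0\Lambda]\le C$ by (H2), and~\eqref{eq:Qup} and (b) give $\Phi_t[\theta_0\Lambda]\le C(1+t)$.

Now let $J=[t_*-3h,t_*+2h]$ and $\delta=h+2\sup_J|I_\eps-I_*|\to0$, and take
\[
g(y)=\delta\Lambda(y)-(I_*-2\delta)\,d(y,x_*).
\]
The derivative of $-d(\cdot,x_*)$ is $\alpha_+$ to the left of $x_*$ and $-\alpha_-$ to the right. It has compact support, and it is Lipschitz except for a possible downward jump at $x_*$. Hence, for small $\eps$,
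\[
-C\le g\le\theta_0\Lambda+C,\qquad g''\le C,\qquad g'=\theta\alpha\ \text{ with }\ \theta(y)\in\{\delta,\,I_*-\delta\}.
\]
On $J$ we therefore have $|\Phi_t[g]|\le C$ and $\theta(I_\eps-\theta)\ge\delta^2/2\ge h^2/2$. By~\eqref{eq:Qup} and (b),
\begin{equation}\label{eq:diss}
\Phi_{t_2}[g]+\frac{h^2}{2\eps}\int_{t_1}^{t_2}\!\!\int\alpha^2\,d\nu_u\,du\le\Phi_{t_1}[g]+Ch\qquad\text{for }t_1\le t_2\text{ in }J.
\end{equation}

It follows that $\int\alpha^2d\nu_s\le C\eps/h^3\to0$ for some $s\in[t_*-3h,t_*-2h]$. Since $|\alpha|$ is bounded away from zero outside any neighborhood of $Z$, half of the mass of $\nu_s$ lies within distance $\rho/2$ of $Z$, for some $\rho$ with $\eps\le\rho\to0$. This set is covered by $O(1/\eps)$ intervals $[z-\rho,z+\rho]$ with $z\in Z$, so one of them has $\nu_s$-mass at least $c\eps$. On that interval $g=-I_*d(z,x_*)+o(1)$, and the definition of $\nu_s$ gives
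\[
\Phi_s[g]\le m_\eps(s,z,\rho)-I_*\,d(z,x_*)+o(1).
\]
In particular $m_\eps(s,z,\rho)$ is bounded, and Lemma~\ref{lem:low} gives the lower bound in~\eqref{eq:key}. For the upper bound, use in turn Lemma~\ref{lem:H}, the fact that $g=o(1)$ on $[x-\eps,x+\eps]$, and~\eqref{eq:diss}:
\[
\phi_\eps(t,x)\le m_\eps(t+\eps^2,x,\eps)+o(1)\le\Phi_{t+\eps^2}[g]+o(1)\le\Phi_s[g]+o(1).\qedhere
\]
\end{proof}

\section{Passing to the limit of large coupling}\label{app:C}

We now prove Theorem~\ref{th:main}.

\begin{itemize}
\item\textbf{Step 1: compactness.}
Let $\eps_n\to0$. By Lemma~\ref{lem:mom}, Proposition~\ref{prop:I} and the Arzel\`a--Ascoli theorem, $I_{\eps_n}$ converges locally uniformly on $(0,\infty)$ along a subsequence. Along this subsequence, the main term in~\eqref{eq:key} is bounded and does not depend on $(t,x)$, and $h$ may tend to zero as slowly as we wish. Hence the continuous functions $\phi_{\eps_n}$ are bounded and equicontinuous at every point $(t_*,x_*)$, and Arzel\`a--Ascoli applies again.

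If instead $\eps_n$ stays away from $0$, the drifts are locally uniformly bounded. By Harnack's inequality and Lemma~\ref{lem:mom}, the $\mu_{\eps_n}$ are bounded above and away from zero on compact subsets of $(0,\infty)\times\R$. The H\"older estimate gives a locally uniformly convergent subsequence. Along it $\phi_{\eps_n}$ converges, and so does $I_{\eps_n}$ by the moment bounds. This proves (i).

\item\textbf{Step 2: the formula.}
Let $\eps\to0$ along a sequence for which $I_\eps\to I$ and $\phi_\eps\to\phi$ locally uniformly. If $s\to t_*$, $z\to z_*$ and $\eps\le\rho\to0$, then $m_\eps(s,z,\rho)\to\phi(t_*,z_*)$. Lemma~\ref{lem:low} therefore gives
\[
\phi(t_*,x_*)\ge\phi(t_*,z_*)-I_*\,d(z_*,x_*)\qquad\text{for all }z_*\in Z.
\]
By Proposition~\ref{prop:key} and the compactness of $Z$, equality holds for some $z_*$. This is~\eqref{eq:formula}.

\item\textbf{Step 3: the equation.}
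Fix $t>0$. For $z\in Z$, the function $\psi_z=\phi(t,z)-I(t)\,d(z,\cdot)$ is $C^1$ because $\alpha(z)=0$. Its derivative at $x$ is $0$ or $-I(t)\alpha(x)$, which are the roots of $H(p)=-\alpha(x)I(t)p-p^2$. A test function $\varphi$ that touches $\phi$ from above at $(t,x)$ also touches a maximizing $\psi_z$ in~\eqref{eq:formula}, so $H(\partial_x\varphi(t,x))=0$.

Next, for $y<y'$, the increment $\psi_z(y')-\psi_z(y)$ lies between $-I(t)\int_y^{y'}\alpha_+$ and $I(t)\int_y^{y'}\alpha_-$ for every $z$. The same then holds for the maximum $\phi(t,\cdot)$. So if $\varphi$ touches $\phi$ from below at $(t,x)$, its slope lies between the two roots, and $H(\partial_x\varphi(t,x))\ge0$. Thus $\phi$ is a viscosity solution of~\eqref{eq:HJ}, which proves (ii).

\item\textbf{Step 4: concentration.}
Fix $t>0$. Lemma~\ref{lem:H} and $m_\eps\le0$ give $\phi\le0$. Let $F$ be a closed set on which $\phi(t,\cdot)<0$. On the compact set $F\cap[-R,R]$, the density $e^{\phi_\eps(t,\cdot)/\eps}$ tends to zero uniformly. The mass outside $[-R,R]$ is at most $C/R^2$ by Lemma~\ref{lem:mom}. Hence $\int_F\mu_\eps(t,x)\,dx\to0$. This is impossible for $F=\R$, so $\max\phi(t,\cdot)=0$, and (iii) follows.\qed
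\end{itemize}

\end{document}
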